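# On Finite Complete Sets of Asymmetric Unifiers for XOR with a Homomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric unification for ACUNh, the theory of xor with a homomorphism, is decidable when the background theory is ACh, but some problems have no finite complete set of unifiers. In this paper we ask whether those problems can be recognized. Unifiers are taken to be normalized and are compared modulo ACh. We first describe the minimal complete set of a problem with free constants by deterministic automata of singly exponential size. Deciding whether this set is finite, or a singleton, is PSPACE-complete. We then allow arbitrary free function symbols. The existence of a finite complete set remains decidable, but it becomes coNEXPTIME-complete, already for one unary symbol. Finally, a finite minimal complete set has at most triply exponentially many elements, and triply exponential sizes do occur.

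## 1 Introduction

An asymmetric equation $s =_\downarrow t$ asks for a unifier that keeps $t$ irreducible. Such equations were introduced for the symbolic analysis of cryptographic protocols [6], where a search branches over a complete set of unifiers at every step. A tool therefore needs to know more than whether a problem is solvable. It needs to know whether finitely many unifiers cover all solutions, and which ones.

Building on the automata of Ravishankar, Gero and Narendran [15], Lynch, Marshall, Meadows, Narendran and Ravishankar [12] proved that asymmetric ACUNh-unification is decidable for the decomposition with background theory ACh. This holds although ACh-unification itself is undecidable [13]. They also showed that $h(x)+b =_\downarrow x+y$ has no finite complete set, and they remark that finiteness can be seen from their solution-generating automaton. A cycle in that automaton, however, only signals infinitely many *ground* solutions, and these may all be instances of a few unifiers. For example, both

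$$h(x)+y =_\downarrow w+z \qquad\text{and}\qquad h(x)+y =_\downarrow x+z$$

have infinitely many ground solutions over an extra constant. The first has a minimal complete set of 18 unifiers, and the second has no finite complete set. To our knowledge, no procedure for telling these cases apart has been given. Work on unification types usually classifies theories rather than single problems [2, 14].

In this paper we give such a procedure and determine the complexity of the question. For problems with constants we assemble the most general unifiers from indecomposable solutions of a linear system, as Stickel did for AC [16]. There can be infinitely many indecomposable solutions, but they form a regular language. Complementing an automaton that guesses a decomposition would cost two exponentials. We show that one suffices, and obtain PSPACE-completeness.

We then add free function symbols. The combination methods [3, 7, 12] split a problem into cases according to which alien subterms are equal. Finiteness cannot be tested case by case, since the infinitely many unifiers of one case may be instances of finitely many unifiers of another. We prove instead that whenever a finite complete set exists, there is one of exponential degree. This leads to a coNEXPTIME procedure, and the interaction between the cases gives a matching lower bound. The degree bound also shows that finite minimal complete sets have at most triply exponential size, and we give problems that reach three exponentials. The corresponding size for AC is doubly exponential [5, 10].

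### 1.1 Outline

Section 2 fixes notation and translates unifiers into vectors of polynomials. Section 3 constructs the automaton for indecomposable solutions. Section 4 treats problems with constants, and Section 5 treats general problems. Section 6 concludes. The lower bounds are proved in Appendices A and B.

## 2 Preliminaries

We follow the notation of [4]. Terms are built from variables, $+$, $h$, $0$ and free function symbols, where free constants are free symbols of arity zero. ACh consists of associativity and commutativity of $+$ and the identity $h(x+y)\approx h(x)+h(y)$. ACUNh is ACh together with the rules

$$x+x\to 0,\qquad x+0\to x,\qquad x+(y+x)\to y,\qquad h(0)\to 0,$$

which are convergent modulo ACh [12]. We identify terms that are equal modulo ACh, and we write $\approx$ for equality modulo ACUNh.

An *atom* is a variable or a term $f(t_1,\dots,t_k)$ with $f$ free and all $t_i$ irreducible. A term is irreducible exactly when it is $0$ or a sum of distinct terms $h^i(\alpha)$ with $\alpha$ an atom. So the normal form $t{\downarrow}$ of $t$ can be written uniquely as $\sum_\alpha q_\alpha\alpha$ with $q_\alpha\in\mathbb F_2[h]$. In such sums zero coefficients are omitted and the empty sum is $0$. Every instance of a reducible term is reducible.

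Let $\Gamma=\{s_j =_\downarrow t_j\}_j$ be a problem of size $n$ with variable set $X$. We assume that all sides have been normalized, which takes polynomial time.

**Definition 2.1.** A *unifier* of $\Gamma$ is a substitution $\theta$ with irreducible values on $X$ such that, for all $j$, $s_j\theta\approx t_j\theta$ and $t_j\theta$ is irreducible. We write $\sigma\le\theta$ if there is a $\rho$ with $x\sigma\rho=x\theta$ modulo ACh for all $x\in X$. A set of unifiers is *complete* if every unifier is above one of its members. It is *minimal* if its members are pairwise incomparable. The problem is *finitary* if it has a finite complete set, and *unitary* if it has a complete set with one element.

The preorder is that of [12, Section 2]. The restriction to normalized substitutions is the customary one. Without it even $x =_\downarrow a$ would need all the unifiers $x\mapsto a+h^i(0)$.

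As usual for such theories [4], we study a unifier one atom at a time. Let $\Phi$ be the set of subterms of $\Gamma$ with a free root symbol. Let $T$ consist of $X$, $\Phi$, $0$, the sides of $\Gamma$, and the arguments of the members of $\Phi$. Each $t\in T$ is a possibly empty sum of *summands* $h^k(g)$ with $g\in X\cup\Phi$. Let $d\ge 1$ bound these exponents $k$.

**Definition 2.2.** A *column* is a map $u:T\to\mathbb F_2[h]$ with values in $\{0,1\}$ on $\Phi$ such that

$$u(t)=\sum_{h^k(g)\text{ summand of }t}h^k\,u(g)\quad\text{for }t\in T,\qquad u(s_j)=u(t_j)\quad\text{for all }j. \tag{1}$$

A pair $(t,i)$ is a *point* of $u$, in *row* $t$ and at *level* $i$, if $h^i$ occurs in $u(t)$. The *degree* of $u$ is its highest level. The *profile* of $u$ is the set of pairs $(t,t')$ with $u(t)=u(t')$. A column is *homogeneous* if it vanishes on $\Phi$.

Since $0\in T$, the profile determines which entries vanish. A homogeneous column is determined by its rows in $X$, and its lowest level is attained there. Its *shifts* $h^iu$ are again homogeneous columns.

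Call $t\in T$ *protected* if it is a right-hand side, or an argument of a free symbol inside a right-hand side. A column is *clean* if no cancellation occurs in the sum in (1) for any protected $t$. Let $G$ be the set of variables $x$ such that some $h^k(x)$ is a summand of a protected term other than $x$ itself.

For a substitution $\theta$ and an atom $\alpha$, let $\theta_\alpha(t)$ be the coefficient of $\alpha$ in $(t\theta){\downarrow}$.

**Lemma 2.1.** *A normalized substitution $\theta$ is a unifier if and only if every $\theta_\alpha$ is a clean column and $x\theta\ne0$ for all $x\in G$.*

*Proof.* The first equations of (1) always hold. The others hold for all $\alpha$ exactly when $s_j\theta\approx t_j\theta$. For protected $t$, the term $t\theta$ is irreducible exactly when three conditions hold: the arguments of its free symbols remain irreducible, no summand becomes $h^k(0)$ unless $t$ is a variable, and no $h^i(\alpha)$ is produced twice. The claim follows by induction on protected terms. ∎

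The *degree* $\deg\theta$ of a unifier is the largest degree of its finitely many nonzero columns, or $0$ if there are none.

## 3 An Automaton for Indecomposable Solutions

Fix a set $W$ with $X\subseteq W\subseteq T$, and a set $L$ of additional equations of the form $u(t)=u(t')$. Write $v\sqsubseteq_W u$ if every point of $v$ with row in $W$ is a point of $u$. Columns are *disjoint on $W$* if no two of them share a point with row in $W$.

**Definition 3.1.** A column $u$ satisfying $L$ is *$(L,W)$-prime* if it has a point at level $0$ and there is no homogeneous column $v\notin\{0,u\}$ that satisfies $L$ and $v\sqsubseteq_W u$.

**Lemma 3.1.** *Every column $u$ satisfying $L$ is a sum, disjoint on $W$, of shifts of homogeneous primes and, if $u$ is not homogeneous, one prime that agrees with $u$ on $\Phi$. If $u$ is clean, so are these primes.*

*Proof.* If $v$ is as in Definition 3.1, then $v$ and $u+v$ satisfy $L$ and are disjoint on $W$. The column $u+v$ has fewer points than $u$ in the rows $X$. If $u$ is homogeneous, so has $v$. A nonzero column that admits no such $v$ is a prime or a shift of a homogeneous prime. Now use induction, first for homogeneous columns and then for the others. Cleanliness depends only on the points in the rows $X\cup\Phi$, and it is kept when points are removed. ∎

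We encode a nonzero column as the word $u_0u_1\cdots u_{\deg u}$, where $u_i\in\mathbb F_2^T$ lists the coefficients of $h^i$. Cleanliness is not a linear condition, but the sub-columns of a fixed column do form a vector space. So our automaton can store a subspace where the subset construction would store an arbitrary set. Keeping a subspace at the boundary is a familiar device for represented matroids [9].

**Theorem 3.1.** *There is a number $N=2^{n^{O(1)}}$ with the following property. For all $L$, $W$ and every profile $\pi$, the nonzero clean columns of profile $\pi$ are accepted by a deterministic automaton with at most $N$ states, and so are the $(L,W)$-primes among them. Transitions and acceptance are computable in polynomial time.*

*Proof.* At each level, the equations (1) and $L$, cleanliness, and the equalities in a profile are conditions on $d+1$ consecutive letters. Letters before level $0$ count as zero. The automaton remembers the last $d$ letters, whether it has read a letter, and the pairs $(t,t')$ found to differ so far. To decide acceptance it checks that the last letter is nonzero and simulates $2d$ further zero letters. This gives the first automaton.

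For the second, let $Z$ be the $\mathbb F_2$-space of homogeneous columns $v$ that satisfy $L$ and $v\sqsubseteq_W u$. It is a vector space because the last condition only sets certain coordinates to zero. Suppose that $u$ satisfies $L$ and $u_0\neq0$. If $u$ is homogeneous, it is prime exactly when $\dim Z=1$. Otherwise it is prime exactly when $\dim Z=0$.

Let $Z_i$ be the space of words $v_0\cdots v_i$ that satisfy the conditions defining $Z$ at levels $0,\dots,i$. Let $P_i\subseteq\mathbb F_2^{d|T|}$ be its projection to the last $d$ letters, and put $\kappa_i=\dim Z_i-\dim P_i$. Let $E$ be the space of words of length $d+1$ whose first $d$ letters lie in $P_i$ and which satisfy the conditions at level $i+1$. It depends only on $P_i$ and $u_{i+1}$. Each element of $E$ extends to $2^{\kappa_i}$ elements of $Z_{i+1}$. Hence $P_{i+1}$ is the projection of $E$, and

$$\kappa_{i+1}=\kappa_i+\dim E-\dim P_{i+1}\ \ge\ \kappa_i .$$

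The automaton stores an echelon basis of $P_i$ and the number $\min(\kappa_i,2)$, which takes polynomially many bits.

Finally let $i=\deg u+2d$. A word in $Z_i$ vanishes above level $\deg u$ in the rows $X$, and therefore above level $\deg u+d$ in all rows. So $P_i=0$, $Z_i\cong Z$ and $\kappa_i=\dim Z$. ∎

Repeating or removing a cycle after the first $k+1$ letters gives the following.

**Corollary 3.1.** *Let $u$ belong to one of the languages of Theorem 3.1, and let $k\ge0$. The same language contains a column of degree at most $k+N$ that agrees with $u$ at levels $0,\dots,k$. If $\deg u>k+N$, it also contains columns of arbitrarily large degree that agree with $u$ at those levels.*

## 4 Minimal Complete Sets for Problems with Constants

In this section all free symbols of $\Gamma$ are constants, and "prime" means $(\emptyset,X)$-prime. Let $B$ be the set of clean homogeneous primes. For $c\in\Phi$, let $B_c$ be the set of clean primes that are $1$ at $c$ and $0$ at the other constants. The *support* of a column is the set of $x\in X$ with $u(x)\ne0$. A member of $B$ is *flat* if all its points in the rows $X$ are at level $0$.

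**Definition 4.1.** A *selection* $S$ consists of one member of each $B_c$ and finitely many members of $B$. Its support is the union of their supports. It is *admissible* if its support contains $G$ and meets the support of every flat member of $B$. We define
$$x\sigma_S=\sum_{u\in S}u(x)\,a_u ,$$
where $a_u=c$ for $u\in B_c$, and the $a_u$ for $u\in B$ are distinct variables.

**Theorem 4.1.** *For a problem with constants, the substitutions $\sigma_S$ with $S$ admissible form a minimal complete set of unifiers.*

*Proof.* They are unifiers by Lemma 2.1.

For completeness, split every column of a unifier $\theta$ by Lemma 3.1, and let $S$ be the set of primes used. For $b\in S\cap B$, let $a_b\rho$ be the sum of all $h^i(\alpha)$ such that $h^ib$ was used in $\theta_\alpha$. By disjointness $x\sigma_S\rho=x\theta$ for all $x\in X$, and the support of $S$ contains $G$. If this support misses that of a flat $b$, add $b$ to $S$ and put $a_b\rho=0$. This preserves $x\sigma_S\rho=x\theta$. After finitely many such steps $S$ is admissible.

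For minimality, suppose $\sigma_S\rho=\sigma_{S'}$ on $X$, with $S$ and $S'$ admissible. For $b\in S\cap B$ the term $a_b\rho$ is irreducible. If it were $0$, irreducibility of $x\sigma_{S'}$ would force $x\sigma_S=a_b$ for every $x$ in the support of $b$. Then $b$ would be flat and its support would miss that of $S'$, which is impossible.

So every member of $S$ contributes, possibly shifted, to some column of $\sigma_{S'}$. The contributions to a column are disjoint on $X$, because the terms $x\sigma_S\rho$ are irreducible. Each nonzero column of $\sigma_{S'}$ is prime, so it receives exactly one contribution, and that one is unshifted. Hence $S=S'$. ∎

**Example 4.1.** For $h(x)+y =_\downarrow w+z$, the members of $B$, written in the order $(x,y,w,z)$, are
$$(1,h,0,0),\quad(1,0,h,0),\quad(0,1,1,0),\quad(1,0,0,h),\quad(0,1,0,1).$$
A selection is admissible when it covers $w$ and $z$, so there are $2\cdot3\cdot3=18$ of them. For $h(x)+y =_\downarrow x+z$, the set $B$ contains $(x,y,z)=(1+h+\dots+h^{k-1},\,1,\,h^k)$ for every $k\ge1$.

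**Theorem 4.2.** *For problems with constants, being finitary and being unitary are both PSPACE-complete. Hardness holds for solvable problems without any free symbols.*

*Proof.* Fix $V\subseteq X$. By Theorem 3.1 and Savitch's theorem, we can determine in polynomial space whether the number of members of $B$, or of $B_c$, with support $V$ is zero, one, finite and larger, or infinite. We can also run through the flat members of $B$.

Let $V_B$ be the union of the supports of all members of $B$. Call a choice of one member from each $B_c$ *viable* if their supports, together with $V_B$, cover $G$. The viable choices are exactly those that extend to admissible selections. Adding members of $B$ preserves admissibility.

By Theorem 4.1, then, $\Gamma$ fails to be finitary exactly when there are infinitely many viable choices, or there is at least one and $B$ is infinite. It is unitary exactly when there is a single viable choice, $B$ is finite, and no member of $B$ can be dropped from the full selection. In that case each member of $B$ has a variable in its support that no other member has, so $|B|\le|X|$ and all supports can be stored. All these conditions depend only on the supports and their counts, so they can be checked in polynomial space.

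Hardness is proved in Appendix A. ∎

## 5 Deciding Finiteness in Combination with the Free Theory

Now $\Gamma$ may contain arbitrary free symbols. As in [3, 7], we record which members of $\Phi$ become equal and how they are nested. We also record which of them occur in the values of the unifier, since the preorder $\le$ sees only those.

**Definition 5.1.** A *shape* $p$ is an ordered partition $K_1,\dots,K_m$ of $\Phi$, together with a number $e\le m$. Members of one class must have the same root symbol. The classes $K_1,\dots,K_e$ and their members are *visible*. The *arguments* of a class are the arguments of its members.

- $W_p$ consists of $X$ and the arguments of the visible classes.
- $L_p$ consists of the equations $u(t_i)=u(t_i')$ for $f(\bar t)$ and $f(\bar t')$ in the same class. A *$p$-column* is a column satisfying $L_p$.
- A *$K_i$-column* is a $p$-column that is $1$ on $K_i$ and $0$ on the rest of $\Phi$, vanishes on the arguments of $K_1,\dots,K_i$, and vanishes on $X$ if $i>e$.

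A *diagram* of shape $p$ consists of one $K$-column $u_K$ for each class $K$, and finitely many nonzero homogeneous $p$-columns $u_z$ indexed by distinct variables $z$.

A diagram defines the terms
$$a_z=z,\qquad a_K=f(\hat t_1,\dots,\hat t_k)\ \text{ for } f(t_1,\dots,t_k)\in K,\qquad \hat t=\sum_\nu u_\nu(t)\,a_\nu ,$$
where $\nu$ ranges over its classes and variables. This is a recursion along the order of the classes, and by $L_p$ it does not depend on the member chosen from $K$. The *substitution of the diagram* is $\sigma:x\mapsto\hat x$. Induction on $t$ using (1) gives
$$t\sigma\approx\hat t\quad\text{for all }t\in T,\qquad\text{and hence}\qquad s_j\sigma\approx t_j\sigma. \tag{2}$$

Conversely, a unifier $\theta$ has a shape. Group the terms $\varphi\in\Phi$ by their *value* $(\varphi\theta){\downarrow}$, and let $\alpha_K$ be the value of the class $K$. The visible classes form the least set that contains $K$ whenever $\theta_{\alpha_K}$ is nonzero on $X$ or on an argument of a visible class. List the visible classes first, and sort both groups by the nesting depth of free symbols in $\alpha_K$. Call this shape $p$.

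If $\theta_{\alpha_K}$ is nonzero on an argument of $K'$, then $\alpha_K$ is a proper subterm of $\alpha_{K'}$. It follows that $\theta_{\alpha_K}$ is a $K$-column. All other columns of $\theta$ are homogeneous $p$-columns, so the nonzero columns of $\theta$ form a diagram. By the definition of visibility, $(t\theta){\downarrow}$ is a subterm of some $x\theta$ whenever $t\in W_p$.

Call a diagram *faithful* if

- its columns are clean,
- each $x\in G$ has a nonzero entry in some column, and
- whenever $f(\bar t)$ and $f(\bar t')$ lie in different classes, some column has $u(t_i)\ne u(t_i')$ for some $i$.

**Lemma 5.1.** *The diagram of a unifier is faithful. The substitution of a faithful diagram is a unifier whose nonzero columns are exactly those of the diagram.*

*Proof.* The first claim follows from Lemma 2.1. For the second, suppose that the variables $a_z$ and the terms $a_{K_1},\dots,a_{K_{i-1}}$ are distinct atoms. The arguments of $a_{K_i}$ involve only these, so they are irreducible and $a_{K_i}$ is an atom. It differs from the earlier ones by the third condition. By induction all $a_\nu$ are distinct atoms, so $\hat t=(t\sigma){\downarrow}$ by (2). Now apply Lemma 2.1. ∎

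Thus we may replace columns of a unifier by clean columns of the same profile, and delete homogeneous columns as long as every profile remains represented. The result is again the diagram of a unifier, with the same classes and the same visible classes.

We next express the preorder in terms of columns.

**Definition 5.2.** Let $p$ be a shape whose classes refine those of the unifier $\theta$. A *decomposition* of $\theta$ of shape $p$ writes each $\theta_\alpha$ as a sum of $p$-columns, called *pieces*, that are disjoint on $W_p$. There is one $K$-column, a *class piece*, for each class $K$ of $p$ whose members have value $\alpha$ under $\theta$. All other pieces are nonzero and homogeneous.

**Lemma 5.2.**

(a) *Let $\sigma$ and $\theta$ be unifiers with $\sigma\rho=\theta$ on $X$. The classes of $\sigma$ refine those of $\theta$, and every term visible for $\sigma$ is visible for $\theta$. Moreover, $\theta$ has a decomposition of the shape of $\sigma$. Its class pieces are the class columns of $\sigma$. The homogeneous pieces of $\theta_\alpha$ are the columns $h^i\sigma_\beta$ such that $\sigma_\beta\neq0$ is homogeneous and $h^i(\alpha)$ is a summand of $\beta\rho$.*

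(b) *Given a decomposition of $\theta$, form a diagram from its class pieces and one copy of each column obtained by shifting a homogeneous piece down to level $0$. The substitution $\sigma$ of this diagram is a unifier with $\sigma\le\theta$. Its nonzero homogeneous columns are those of the diagram, and its other nonzero columns are sums of class pieces. The matching substitution $\rho$ can be chosen so that (a) returns the original homogeneous pieces.*

*Proof.* (a) Let $p$ be the shape of $\sigma$. We have $t\theta\approx\sum_\beta\sigma_\beta(t)\,\beta\rho$. If $\beta$ is the value of $\varphi$ under $\sigma$, then $(\beta\rho){\downarrow}$ is its value under $\theta$. This gives the refinement, and it shows that the pieces have the correct sums.

For $t\in W_p$, the term $(t\sigma){\downarrow}\,\rho$ is a subterm of some $x\theta$, so it is irreducible. Hence the pieces are disjoint on $W_p$. In particular, if a class piece is nonzero at $t\in W_p$, so is the column of $\theta$ containing it. The claim on visibility follows by induction along its definition.

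(b) Let $p$ be the shape of the decomposition. Let $z\rho$ be the sum of all $h^i(\alpha)$ such that $h^iu_z$ is a piece of $\theta_\alpha$. We claim that $a_K\rho$ is the value of $K$ under $\theta$ for every visible class $K$ of $p$.

Suppose that $t\in W_p$ and that the claim holds for all $K$ with $u_K(t)\neq0$. Then $\hat t\rho$ is the sum of the terms $v(t)\alpha$ over all $\alpha$ and all pieces $v$ of $\theta_\alpha$. By disjointness this sum is $(t\theta){\downarrow}$. By Definition 5.1 this reasoning applies to the arguments of $K_1,\dots,K_e$ in turn, which proves the claim. It then applies to all $t\in X$, so $\sigma\rho=\theta$ on $X$.

The terms $x\sigma$ and $t_j\sigma$ have irreducible instances and are therefore irreducible. So $\sigma$ is a unifier by (2). The remaining statements also follow from (2), since the $a_z$ are distinct variables and each $a_K{\downarrow}$ is the value of $K$ under $\sigma$. ∎

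Let $\delta(\theta)$ be the least degree of a unifier $\sigma\le\theta$.

**Corollary 5.1.** *$\Gamma$ is finitary if and only if $\delta$ is bounded. If $\delta\le k$, a complete set is formed by those unifiers that are substitutions of diagrams with pairwise distinct columns of degree at most $k$.*

*Proof.* A finite complete set bounds $\delta$. For the rest, apply Lemma 5.2(a) and then (b). Up to renaming there are finitely many such diagrams. ∎

The *rank* of a unifier is $|\Phi|$ minus the number of its classes, plus the number of visible members of $\Phi$. It lies between $0$ and $2|\Phi|$. By Lemma 5.2(a), if $\sigma\le\theta$ then the rank of $\sigma$ is at most that of $\theta$. If the ranks are equal, the two unifiers have the same classes and the same visible classes.

A unifier of shape $p$ is *terminal* if no unifier below it has smaller rank and all its nonzero columns are $(L_p,W_p)$-prime.

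**Lemma 5.3.** *Every unifier is above a terminal one. In any decomposition of a terminal unifier, each homogeneous piece is an entire column.*

*Proof.* Pass to a unifier $\theta$ of least rank below the given one, and let $p$ be its shape. Split its columns by Lemma 3.1 for $(L_p,W_p)$. The prime that remains of a $K$-column is again a $K$-column. Indeed, if $K$ is invisible, the column vanishes on $X$ and is already prime. If $K$ is visible, the arguments on which it must vanish lie in $W_p$.

So we have a decomposition, and Lemma 5.2(b) gives $\sigma\le\theta$. The ranks are equal, so $\sigma$ has the same classes and visible classes as $\theta$. Its nonzero columns are therefore the primes just found, and $\sigma$ is terminal.

Now let $\theta$ be terminal of shape $p$, and take a decomposition of any shape. Apply Lemma 5.2(b) and then (a). The intermediate unifier has the rank of $\theta$. Hence every homogeneous piece $v$ of $\theta_\alpha$ satisfies $L_p$ and $v\sqsubseteq_{W_p}\theta_\alpha$. Since $\theta_\alpha$ is prime, $v=\theta_\alpha$. ∎

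The condition $\delta(\theta)\le k$ involves every level of $\theta$. We replace it by a weaker condition that, for fixed classes, involves only the low levels.

**Definition 5.3.** A *$k$-cut* is a decomposition in which each piece has degree at most $2k$ or has no point at levels $0,\dots,k$.

**Lemma 5.4.**

(a) *If $\delta(\theta)\le k$, then $\theta$ has a $k$-cut.*

(b) *A terminal unifier with a $k$-cut has degree at most $2k$.*

(c) *Let the classes of $p$ refine those of $\theta$. Then $\theta$ has a $k$-cut of shape $p$ if and only if each of its columns passes a test that depends only on $p$, $k$ and the levels $0,\dots,2k$ of that column. The test takes time polynomial in $k$ and $2^{n^{O(1)}}$.*

*Proof.* (a) Apply Lemma 5.2(a) to a unifier $\sigma\le\theta$ of degree at most $k$. The class pieces have degree at most $k$. A piece $h^i\sigma_\beta$ has degree at most $2k$ if $i\le k$, and lies above level $k$ otherwise.

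(b) By Lemma 5.3, each nonzero column is a sum of class pieces or is itself a prime piece. All these pieces have a point at level $0$.

(c) The pieces of different columns are chosen independently. The classes that need a piece in $\theta_\alpha$ are those on which $\theta_\alpha$ is $1$, and these can be read at level $0$. The test asks for one $K$-column for each such class and one possibly zero homogeneous $p$-column. They must have degree at most $2k$ and be disjoint on $W_p$. Their sum $u'$ must satisfy $u'\sqsubseteq_{W_p}\theta_\alpha$ and agree with $\theta_\alpha$ in the rows $W_p$ at levels $0,\dots,k$.

A $k$-cut passes the test, by adding up its homogeneous pieces of degree at most $2k$. Conversely, suppose that the test is passed. Then $\theta_\alpha+u'$ is a homogeneous $p$-column, disjoint on $W_p$ from the other pieces. It has no point at levels $0,\dots,k$ in the rows $X$, and hence none in any row. Taking it as the last piece and omitting zero columns gives a $k$-cut.

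The test is a reachability question for an automaton that guesses at most $|\Phi|+1$ columns level by level and remembers $d$ letters of each. ∎

Put $D_{-1}=0$, $D_r=2D_{r-1}+N$ and $D=D_{2|\Phi|}$. Then $D=2^{n^{O(1)}}$.

**Theorem 5.1.** *If $\Gamma$ is finitary, then every unifier is above a unifier of degree at most $D$.*

*Proof.* We show by induction on $r$ that $\delta(\theta)\le D_r$ for all $\theta$ of rank at most $r$. By Lemma 5.3 it suffices to show $\deg\theta\le D_r$ for terminal $\theta$ of rank $r$. Let $k=D_{r-1}$, and suppose that some column of $\theta$ has degree greater than $2k+N$.

By Corollary 3.1 and Lemma 5.1 we can replace this column by a longer prime with the same profile and the same levels $0,\dots,2k$. Since $\delta$ is bounded, we obtain a unifier $\theta'$ whose degree exceeds every value of $\delta$. It has the same classes and visible classes as $\theta$, and its nonzero columns are prime.

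Choose a unifier $\sigma\le\theta'$ with $\deg\sigma<\deg\theta'$. If $\sigma$ had rank $r$, Lemma 5.2(a) would decompose the columns of $\theta'$ with respect to the very pair $(L,W)$ for which they are prime. Each would then be a single unshifted piece, giving $\deg\sigma\ge\deg\theta'$. So $\sigma$ has rank less than $r$, which is already a contradiction when $r=0$.

For $r>0$, induction gives $\delta(\theta')\le\delta(\sigma)\le k$. By Lemma 5.4(a), $\theta'$ has a $k$-cut. By (c), so has $\theta$. By (b), $\deg\theta\le2k$, a contradiction. ∎

**Theorem 5.2.** *For problems with arbitrary free function symbols, being finitary is coNEXPTIME-complete. Hardness holds for solvable problems whose only free symbol is one unary function symbol.*

*Proof.* We first show that $\Gamma$ fails to be finitary exactly when some unifier has no $D$-cut. If $\Gamma$ is finitary, every unifier has a $D$-cut by Theorem 5.1 and Lemma 5.4(a). Otherwise some $\theta$ has $\delta(\theta)>2D$. A terminal unifier below $\theta$ has degree greater than $2D$, so it has no $D$-cut by Lemma 5.4(b).

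Next we shrink a unifier that has no $D$-cut. Keep its class columns and one column of each profile that occurs. For each shape refining its classes, also keep one column that fails the test of Lemma 5.4(c). There are $2^{n^{O(1)}}$ profiles and shapes. By Corollary 3.1, replace each remaining column by a clean column of degree at most $2D+N$ with the same profile and the same levels $0,\dots,2D$. The result is a faithful diagram of exponential size in which every such shape still has a failing column.

A nondeterministic machine can guess such a diagram, check that it is faithful, and run all the tests in exponential time. By Lemmas 5.1 and 5.4(c), it accepts only if some unifier has no $D$-cut.

Hardness is proved in Appendix B. ∎

**Theorem 5.3.** *A finitary problem of size $n$ has a computable complete set with at most $2^{2^{2^{n^{O(1)}}}}$ elements. There are finitary problems of size $n$, without free symbols, whose minimal complete sets have $2^{2^{2^{\Omega(\sqrt n)}}}$ elements.*

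*Proof.* There are at most $2^{|T|(D+1)}$ columns of degree at most $D$. Up to renaming, a diagram with distinct columns is determined by its shape and its set of columns. Now apply Theorem 5.1 and Corollary 5.1. The lower bound is proved in Appendix A. ∎

## 6 Conclusion

For asymmetric ACUNh-unification with background theory ACh, one can decide whether a problem has a finite complete set of normalized unifiers, and compute such a set when it exists. The question is PSPACE-complete with constants and coNEXPTIME-complete with free function symbols. The hardness in the second case comes from unifiers that identify two alien subterms but are instances of unifiers that keep them apart.

Several questions remain. With free function symbols, being unitary is decidable by Theorems 5.2 and 5.3 and ACh-matching, but we have not determined its complexity. Our results concern instantiation modulo ACh. Comparing unifiers modulo the whole theory, as is done for variant unification in [8], can give smaller complete sets and needs a separate analysis. So do the decompositions of ACUNh with background theory AC.

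## A Lower Bounds without Free Symbols

Let $A_1,\dots,A_m$ be partial deterministic automata over a common alphabet in which some letters are called *opening*. We make the following assumptions on each automaton.

- Its initial state $\iota$ has no incoming transitions, and its only final state $\omega\ne\iota$ has no outgoing ones.
- A transition leaves $\iota$ exactly when its letter is opening.
- It has at least two transitions, and none goes from $\iota$ to $\omega$.

Let $\mathcal L$ be the intersection of their languages. Take a variable $e$, a variable $\ell_a$ for each letter, and a variable $x_\tau$ for each transition. Let $\Gamma$ consist of

$$e =_\downarrow\sum_{\tau\in A_k}x_\tau,\qquad \sum_{\tau\in A_k\text{ labelled }a}x_\tau =_\downarrow \ell_a,\qquad \sum_{\tau\text{ leaves }q}x_\tau+\sum_{\tau\text{ enters }q}h(x_\tau) =_\downarrow 0,$$

for all $k$, all letters $a$, and all states $q$ that are neither initial nor final.

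**Lemma A.1.** *The minimal complete set of $\Gamma$ is in bijection with the finite subsets of $\mathcal L$ whose words together use every transition.*

*Proof.* Consider a clean column. By the first two families of equations, each level either has no point in the rows $X$, or carries exactly one transition of each automaton, all with the same letter. By the third family, an inner state is entered at level $i$ exactly when it is left at level $i+1$, and no inner state is left at level $0$.

So for each automaton the occupied levels fall into accepting runs. These runs start exactly at the opening letters, so they occupy the same intervals for all automata.

Every clean column is thus a sum of shifts of columns $u_w$, on disjoint intervals, where $u_w$ records the runs on $w\in\mathcal L$. A nonzero sub-column of $u_w$ is clean, so it contains a whole run and equals $u_w$. Hence $B=\{u_w:w\in\mathcal L\}$. No $u_w$ is flat, and $G$ is the set of all $x_\tau$. Apply Theorem 4.1. ∎

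*Proof of hardness in Theorem 4.2.* It is PSPACE-complete to decide whether deterministic automata $M_1,\dots,M_m$, with $m\ge2$, accept a common word [11]. Replace each language $L(M_k)$ by $\mathsf s\,L(M_k)\,\mathsf p^+\,\mathsf t$, with new letters $\mathsf s,\mathsf p,\mathsf t$. The intersection is now empty or infinite. We may also assume that each $M_k$ has a start state without incoming transitions, and a different, unique accepting state without outgoing ones.

To obtain $A_k$, add states $\iota$ and $\omega$ and the following transitions with new letters:
$$\iota\xrightarrow{\ \vdash\ }\text{start},\qquad \text{accept}\xrightarrow{\ \dashv\ }\omega,\qquad \iota\xrightarrow{\ \langle\ }\text{accept},\qquad \text{start}\xrightarrow{\ \rangle\ }\omega .$$
For each transition $\tau=(q,a,q')$ of $M_k$, take two more letters $\langle_\tau$ and $\rangle_\tau$. Add $\iota\xrightarrow{\langle_\tau}q$ and $q'\xrightarrow{\rangle_\tau}\omega$ to $A_k$. To every other automaton add a fresh path from $\iota$ to $\omega$ labelled $\langle_\tau\,a\,\rangle_\tau$. The opening letters are $\vdash$ and the left brackets.

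A common word containing $\langle_\tau$ or $\rangle_\tau$ must follow one of these fresh paths. So $\mathcal L$ consists of the words ${\vdash}\,w\,{\dashv}$ with $w$ accepted by all $M_k$, and the auxiliary words ${\vdash}\,\rangle$, $\langle\,{\dashv}$ and $\langle_\tau\,a\,\rangle_\tau$.

The auxiliary words use every transition, and each contains a letter that occurs in no other auxiliary word. By Lemma A.1, $\Gamma$ is unitary if the $M_k$ have no common word. Otherwise it is solvable and not finitary. ∎

*Proof of the lower bound in Theorem 5.3.* For $1\le k\le m$, let $A_k$ have inner states $0$ and $1$ and the transitions $\iota\xrightarrow{\vdash}0$ and $1\xrightarrow{\dashv}\omega$. The other letters are the pairs $(j,\varepsilon)$ with $1\le j\le m$ and $\varepsilon\in\{0,1\}$. Such a letter loops at both inner states if $j<k$, leads from $0$ to $1$ if $j=k$, and leads from $1$ to $0$ if $j>k$.

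Together the automata form a binary counter. They can read $(j,\varepsilon)$ exactly when $j$ is the lowest zero bit, and doing so increments the counter. Hence $|\mathcal L|=2^{2^m-1}$. The two words with constant $\varepsilon$ already use every transition. By Lemma A.1 the minimal complete set is finite and has at least $2^{|\mathcal L|-2}$ elements. The problem has size $O(m^2)$. ∎

## B Proof of coNEXPTIME-Hardness

We reduce from oracle-3-satisfiability, which is NEXPTIME-complete [1]. Its input is a Boolean formula whose variables include three $m$-bit addresses $i_1,i_2,i_3$ and three bits $\varepsilon_1,\varepsilon_2,\varepsilon_3$. The question is whether there is a *table* $A:\{0,\dots,2^m-1\}\to\{0,1\}$ such that the formula holds under every assignment with $\varepsilon_l=A(i_l)$ for $l=1,2,3$.

Using auxiliary variables, convert the negation of the formula into a 3-CNF $\psi$. Write $\xi_{l,1},\dots,\xi_{l,m}$ for the bits of $i_l$, and $\xi_{l,m+1}$ for $\varepsilon_l$. An assignment $\eta$ *refutes* $A$ if it satisfies $\psi$ and $A(i_l)=\varepsilon_l$ for all $l$. The question is now whether some table is unrefuted. After adding an address bit that $\psi$ forces to be $0$, we may restrict attention to non-constant tables.

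We construct a solvable problem that is finitary exactly when every non-constant table is refuted. Its only free symbol is a unary $f$.

**Connectives.** For terms $s$ and $t$, put $s'=f(s)+f(0)$ and $t'=h(f(t)+f(0))$. Under any substitution, $s'\approx0$ exactly when $s\approx0$, and likewise for $t'$. Moreover $s'\approx t'$ only if both vanish. Hence

$$s'+t'\approx0\iff s\approx0\wedge t\approx0,$$
$$f(0)+f(s')+f(t')+f(s'+t')\approx0\iff s\approx0\vee t\approx0 .$$

Since $s\approx t$ means $s+t\approx0$, a positive Boolean combination of a bounded number of equations can be written as one equation $r =_\downarrow0$ of linear size. This adds neither variables nor irreducibility constraints.

For distinct variables we write $s\perp t$ for the equation $s+t =_\downarrow s+t$. It says that their values are nonzero and share no summand. Below we use the name of a variable for its value, and we write $I\cdot b$ for $\sum_{i\in I}h^i(b)$.

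**Two atoms.** The problem contains
$$b_0 =_\downarrow f(h(x)+y),\qquad b_1 =_\downarrow f(x+z).$$
The variables $x,y,z$ occur nowhere else.

**Counters.** For each $\gamma\in\{0,1\}$ we take a copy of the following equations, where $1\le j\le m$ and $j<j'\le m+1$. The variables $s$, $k_j$ and $c_{j,\varepsilon}$ of that copy carry the superscript $\gamma$.

$$s =_\downarrow k_1+\dots+k_{m+1},\qquad s =_\downarrow c_{j,0}+c_{j,1},\qquad k_j\perp c_{j,1},\qquad k_{j'}\perp c_{j,0},$$
$$b_\gamma+h(s)+h(k_{m+1}) =_\downarrow s,\qquad h(c_{j,1})+h(k_j)+\dots+h(k_{m+1}) =_\downarrow c_{j,1}.$$

Read these level by level in the column of an atom $\alpha$. Where $s$ has no point, neither have the $k_j$ and $c_{j,\varepsilon}$. Where $s$ has a point, the $c_{j,\varepsilon}$ spell a number and exactly one $k_j$ has a point. This $j$ is the lowest zero bit of the number, or $m+1$ if there is none.

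The last two equations increment the number, and they end $s$ after the number $2^m-1$. At level $0$, $s$ has a point exactly when $\alpha=b_\gamma$, and the number is then $0$. So the counter has exactly one solution. All its variables are nonzero, and
$$s^\gamma=\{0,\dots,2^m-1\}\cdot b_\gamma,\qquad c^\gamma_{j,\varepsilon}=I_{j,\varepsilon}\cdot b_\gamma,$$
where $I_{j,\varepsilon}$ is the set of $i<2^m$ whose $j$-th bit is $\varepsilon$.

**The table.** We add $s^0 =_\downarrow a_0+a_1$. This says that $a_\varepsilon=A^{-1}(\varepsilon)\cdot b_0$ for a non-constant table $A$, the *table of the unifier*. Put $I_{m+1,\varepsilon}=A^{-1}(\varepsilon)$.

**The assignment.** For each variable $\xi$ of $\psi$ we take a variable $v_\xi$ and require $v_\xi\approx b_0\vee v_\xi\approx b_1$. We also add the clauses of $\psi$, reading $\xi$ as $v_\xi\approx b_1$ and $\neg\xi$ as $v_\xi\approx b_0$.

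**Look-ups.** For each $l\in\{1,2,3\}$ we take new variables $w_1,\dots,w_m$ and $g_{j,\varepsilon}$ for $1\le j\le m+1$, and we write $w_0$ for $s^1$. For all $\gamma,\varepsilon\in\{0,1\}$ we require

$$w_{j-1} =_\downarrow g_{j,0}+g_{j,1}\ \ (j\le m+1),\qquad g_{j,\varepsilon}\perp c^\gamma_{j,1-\varepsilon}\ \ (j\le m),\qquad g_{m+1,\varepsilon}\perp a_{1-\varepsilon}.$$

We also require

$$\bigvee_{\varepsilon}\big(v_{\xi_{l,j}}\approx b_\varepsilon\ \wedge\ w_j\approx g_{j,\varepsilon}+c^0_{j,1-\varepsilon}\big)\qquad(j\le m), \tag{3}$$

$$\bigvee_{\varepsilon}\big(v_{\xi_{l,m+1}}\approx b_\varepsilon\ \wedge\ g_{m+1,1-\varepsilon}\approx a_{1-\varepsilon}\big). \tag{4}$$

This completes the problem $\Gamma$, which has polynomial size.

**Lemma B.1.** *Fix values of $x,y,z$ that leave $h(x)+y$ and $x+z$ irreducible, and fix a non-constant table $A$. If $b_0=b_1$, these data extend to exactly one unifier. If $b_0\ne b_1$, their extensions correspond bijectively to the assignments $\eta$ that refute $A$. In both cases:*

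$(*)$ *each $w_j$ has the form $\sum_{i<2^m}h^i(b_{\gamma(i)})$, and $g_{j,\varepsilon}$ consists of the summands of $w_{j-1}$ with exponents in $I_{j,\varepsilon}$.*

*Proof.* The variable $w_0$ has the stated form. Suppose that $w_{j-1}$ has it, with $j\le m$. A summand of $w_{j-1}$ with exponent in $I_{j,1-\varepsilon}$ occurs in $c^0_{j,1-\varepsilon}$ or $c^1_{j,1-\varepsilon}$, so it cannot occur in $g_{j,\varepsilon}$. This determines $g_{j,0}$ and $g_{j,1}$ as stated. Either alternative of (3) then gives $w_j$ the stated form.

If $b_0=b_1$, then every $v_\xi$ equals $b_0$, every $w_j$ equals $s^0$, and $g_{m+1,\varepsilon}=a_\varepsilon$. These values satisfy all constraints.

If $b_0\ne b_1$, then $v_\xi=b_{\eta(\xi)}$ for a unique $\eta$ satisfying $\psi$. By (3) and induction, $w_j$ has $b_1$ exactly at those exponents whose first $j$ bits agree with those of $i_l$. So $w_m$ has $b_1$ at the exponent $i_l$ and $b_0$ elsewhere.

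Constraint (4) requires every summand of $a_{1-\varepsilon_l}$ to occur in $w_m$. This holds exactly when $A(i_l)=\varepsilon_l$. In that case the two variables $g_{m+1,\varepsilon}$ are forced to be as in $(*)$. They are nonzero because $A$ is non-constant, and all constraints are satisfied. ∎

*Proof of hardness in Theorem 5.2.* The problem is solvable by Lemma B.1, since $y=x$ and $z=h(x)$ give $b_0=b_1$. When $\eta$ refutes $A$, let $\sigma_{A,\eta}$ be the corresponding unifier that leaves $x,y,z$ as distinct variables.

Suppose that every non-constant table is refuted. Let $\theta$ be a unifier with table $A$, and let $\rho$ be its restriction to $x,y,z$. If $b_0\theta\ne b_1\theta$, then $\theta=\sigma_{A,\eta}\rho$ for its own assignment $\eta$. If $b_0\theta=b_1\theta$, then $(*)$ shows that $\theta=\sigma_{A,\eta}\rho$ for any $\eta$ that refutes $A$. So the finitely many $\sigma_{A,\eta}$ form a complete set.

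Suppose instead that a non-constant table $A$ is unrefuted. For $M\ge1$ and a variable $o$, let $\theta_M$ be the unifier with table $A$ and
$$y\mapsto o,\qquad x\mapsto o+h(o)+\dots+h^{M-1}(o),\qquad z\mapsto h^M(o).$$
It exists because these values give $b_0=b_1$.

Any unifier $\sigma\le\theta_M$ also has table $A$. By Lemma B.1 it therefore satisfies $h(x\sigma)+y\sigma=x\sigma+z\sigma$ modulo ACh. Since $\sigma\le\theta_M$, the term $y\sigma$ is a variable $o'$, and $z\sigma=h^j(o'')$ for some variable $o''$. Counting variable occurrences on the two sides of the equation gives $o''=o'$. As $o'$ is instantiated to $o$, we get $j=M$.

Thus no unifier is below two different $\theta_M$, and $\Gamma$ is not finitary. ∎
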